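\documentclass[twocolumn]{article}
\usepackage[margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Limits of Local Data-driven Design for Distributed\\
Linear Unknown-input Observers of Bounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node of a distributed unknown-input observer (DUIO) measures only some of the inputs, so its data reveal only part of the plant. Wei et al.\ showed that each node can still compute its observer from its own data and a common scalar gain, provided that one node can estimate the state unaided. In this paper it is shown that their result cannot be extended to all plants that admit a model-based DUIO. For every state dimension $n\ge3$ and every bound on the observer order, a finite family of continuous-time plants monitored by two nodes is constructed. Each member has a model-based DUIO of the standard form. Yet no deterministic rule that turns each node's data into a linear time-invariant observer within the order bound succeeds on the whole family, if the nodes transmit at most $2n$ signals in total and received signals are not fed directly through to transmitted ones. In particular, exchanging state estimates is not enough. For a larger family, the same holds when the nodes may first exchange a prescribed number of bits. Conversely, on undirected connected graphs and with rich noise-free data, $2n-1$ signals per node suffice for every finite family of plants that admit a model-based DUIO.
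\end{abstract}

\section{Introduction}\label{sec.intro}

In distributed state estimation, several nodes cooperate to reconstruct the state of a plant. When the actuators are spread over the network, an input measured at one node is an unknown input for the others. Distributed unknown-input observers (DUIOs) address this situation by combining local input decoupling with consensus on the state estimates.

The model-based DUIOs of \citet{yang} and \citet{caowang} require a rank condition at each node, and require the local undetectable subspaces to intersect trivially. For bounded inputs, \citet{zhao25} and \citet{caoyin} remove the rank condition by means of discontinuous coupling; see also \citet{zhao26}. They keep a subspace condition of the same kind: the parts of the state that the nodes can reconstruct on their own must jointly determine the state.

Data-driven unknown-input observers were introduced by \citet{turan}. For a single node, \citet{disaro} proved that sufficiently rich data yield an observer exactly when the model does. The distributed problem was studied by \citet{wei}. Their design is \emph{local}: apart from one sufficiently large scalar gain, the matrices of a node depend only on the data of that node. It assumes that one node is detectable by itself. The gains of \citet{caowang} can also be computed from local data (see Lemma~\ref{lem.data}), so this assumption can be weakened to the trivial intersection condition. That condition, however, is not necessary for a DUIO to exist (see Theorem~\ref{thm.model}). It is therefore natural to ask whether a better local rule could cover every plant that has a model-based DUIO.

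Without unknown inputs, local design is possible under joint detectability alone \citep{kim}. In decentralized control, limited model information is known to degrade the achievable cost \citep{farokhi}. We show that with unknown inputs locality can rule out convergence altogether. We are not aware of an earlier lower bound on the local design of DUIOs. The contributions are the following.
\begin{itemize}
\item We exhibit single-input single-output plants of any order $n\ge3$ for which one node learns only the zeros and the other only the poles. Each of them has a model-based DUIO with scalar coupling gains (Theorem~\ref{thm.model}).
\item We prove that, on a large enough finite family of these plants, every deterministic local design must transmit more than $2n$ signals in total, and also more than $2n-2+\log_2 n$ (Theorem~\ref{thm.main}). The bound covers linear time-invariant (LTI) observers of any fixed order, with arbitrary messages but no message-to-message feedthrough. It allows arbitrary gains and any fixed number of bits of offline communication.
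\item We give a local design of order $2n-1$, with $2n-1$ signals per node, for any finite family of plants that have a model-based DUIO on an undirected connected graph (Theorem~\ref{thm.upper}). It uses the same noise-free data as \citet{wei}, and needs neither a detectable node nor the trivial intersection condition.
\end{itemize}

The lower bound rests on a rank inequality for arrays of stable polynomials (Theorem~\ref{thm.rank}). Its proof builds on several known ideas. Ramsey's theorem is used to regularize an arbitrary rule, as in \citet{yao}. Lemma~\ref{lem.scale} is a version, for arrays indexed by sets, of a normal form of \citet{por}. Lemma~\ref{lem.compare} is related to the lexicographic Ramsey theorem of \citet{fishburn}. Expansions of a determinant into minors have been used to bound ranks by \citet{lovasz} and \citet{goos}. All proofs are given in the Appendix.

We use the following notation. The pseudoinverse of $Q$ is $Q^\dagger$, the Kronecker product is $\otimes$, and $\diag(Q_i)$ is the block-diagonal matrix with blocks $Q_i$. A semicolon stacks matrices vertically. A $k$-set is a set $a=\{a_1<\dots<a_k\}$ of real numbers, and $\pi_a(s):=\prod_{i}(s-a_i)$.

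\section{Preliminaries and Problem Formulation}\label{sec.prob}

We adopt the set-up of \citet{wei}. A continuous-time plant with state $x\in\R^n$ is monitored by the nodes $i\in\mathcal M=\{1,\dots,M\}$. As seen from node $i$, it obeys
\begin{equation}\label{eq.plant}
\dot x=Ax+B_i^mu_i+B_i^pw_i,\qquad y_i=C_ix,
\end{equation}
where $u_i$ collects the inputs that the node measures and $w_i\in\R^{r_i}$ those that it does not. The nodes communicate over a graph with Laplacian $\mathcal L=[\ell_{ij}]$.

\begin{assumption}[\emph{Graph}]\label{ass.graph}
The communication graph is undirected and connected.
\end{assumption}

\begin{assumption}[\emph{Local decoupling}]\label{ass.match}
For every $i\in\mathcal M$, $\rank(C_iB_i^p)=\rank(B_i^p)=r_i$.
\end{assumption}

\begin{assumption}[\emph{Offline data}]\label{ass.data}
Node $i$ holds matrices $U_i,Y_i,\dot Y_i,X_i,\dot X_i$ whose columns are noise-free samples of $u_i,y_i,\dot y_i,x,\dot x$. If $W_i$ contains the corresponding unrecorded samples of $w_i$, then $[U_i;W_i;X_i]$ has full row rank.
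\end{assumption}

The standard DUIO has the form
\begin{equation}\label{eq.duio}
\begin{aligned}
\dot z_i&=E_iz_i+F_iu_i+L_iy_i-K_i\textstyle\sum_j\ell_{ij}\hat x_j,\\
\hat x_i&=z_i+H_iy_i .
\end{aligned}
\end{equation}
Under the decoupling conditions
\begin{equation}\label{eq.dec}
\begin{gathered}
(I-H_iC_i)B_i^p=0,\quad F_i=(I-H_iC_i)B_i^m,\\
E_i=(I-H_iC_i)A-(L_i-E_iH_i)C_i,
\end{gathered}
\end{equation}
the stacked errors $e_i=x-\hat x_i$ satisfy
\begin{equation}\label{eq.err}
\dot e=[\diag(E_i)-\diag(K_i)(\mathcal L\otimes I)]\,e .
\end{equation}
We say that a plant \emph{has a model-based DUIO} if the matrices can be chosen so that \eqref{eq.dec} holds and \eqref{eq.err} is asymptotically stable. This implies Assumption~\ref{ass.match} when $B_i^p$ is taken of full column rank.

To make the lower bound independent of the structure \eqref{eq.duio}, we consider a larger class of observers.

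\begin{definition}[\emph{Linear observer network}]\label{def.net}
In a linear observer network of order $\nu$, node $i$ has a state $z_i$ of dimension at most $\nu$ and sends a message $m_i\in\R^{p_i}$ to its neighbors, according to
\begin{equation}\label{eq.net}
\begin{aligned}
\dot z_i&=E_iz_i+F_iu_i+L_iy_i+\textstyle\sum_{j}K_{ij}m_j,\\
m_i&=G_iz_i+D_iu_i+H_iy_i .
\end{aligned}
\end{equation}
The matrices are real and constant, and the sum is over the neighbors of $i$. The estimate $\hat x_i$ is a constant linear function of $z_i,u_i,y_i$ and the received messages. The network \emph{succeeds} on a plant if its overall state matrix is Hurwitz and $\hat x_i-x\to0$ for all $i$, all inputs and all initial conditions.
\end{definition}

A model-based DUIO is a successful network with $\nu=p_i=n$.

\begin{definition}[\emph{Local design}]\label{def.local}
In a local design with $\rho$ bits, the nodes first exchange at most $\rho$ bits. The earlier bits determine who speaks next and when the exchange stops, and each bit is a function of the earlier bits and of the data of its sender. Each node then chooses its matrices as a function of these bits and of its own data. The design \emph{solves} a family of plants if the resulting network succeeds on every member, for all data satisfying Assumption~\ref{ass.data}.
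\end{definition}

The functions in Definition~\ref{def.local} are arbitrary. They may be discontinuous, differ from node to node, and depend on the family. For example, take a finite family that satisfies the hypotheses of \citet[Theorem~4]{wei}, and fix their gain $\gamma$ large enough for all its members. Their construction then gives a local design with $\rho=0$ and $\nu=p_i=n$.

\begin{problem}\label{prob}
Given $n$, determine whether there are $\nu$ and $\rho$ such that every finite family of plants of order $n$ having a model-based DUIO is solved by a local design of order $\nu$, with $\rho$ bits and $p_i=n$. If not, determine whether longer messages help.
\end{problem}

\section{Model-based Solvability}\label{sec.model}

We begin with a necessary condition of Hautus type.

\begin{lemma}[\emph{No common unstable zero}]\label{lem.nec}
If a plant has a model-based DUIO, then there are no $s\in\mathbb C$ with ${\rm Re}(s)\ge0$ and $v\ne0$ such that
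\begin{equation}\label{eq.zero}
C_iv=0,\quad (sI-A)v\in\range(B_i^p),\quad\forall i\in\mathcal M .
\end{equation}
\end{lemma}

We now define the plants used in the lower bound. Let $a$ be an $(n-1)$-set and $b$ an $n$-set, both contained in $[1,2]$. The plant $\Sigma_{ab}$ is the controller canonical realization of $\pi_a/\pi_b$. That is, $\dot x=Ax+Bu$ and $y_1=C_1x$, with $B=[0\ \cdots\ 0\ 1]^\top$ and
\begin{equation}\label{eq.canon}
(sI-A)v(s)=\pi_b(s)B,\qquad C_1v(s)=\pi_a(s),
\end{equation}
where $v(s):=[1\ s\ \cdots\ s^{n-1}]^\top$. Two nodes are joined by an edge of unit weight.
\begin{itemize}
\item Node 1 is located at the sensor. It measures $y_1$ but not $u$, so $B_1^p=B$.
\item Node 2 is located at the actuator. It measures $u$ and nothing else, so $B_2^m=B$, $r_2=0$ and $C_2=0$.
\end{itemize}
Assumptions~\ref{ass.graph} and~\ref{ass.match} hold, since $C_1B=1$. For a finite set $\Omega\subset[1,2]$, let
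\[
\mathcal F_n(\Omega):=\{\Sigma_{ab}:\ a,b\subset\Omega,\ a\cap b=\emptyset\}.
\]
All zeros and poles are unstable, and the undetectable subspaces of the two nodes are $\ker C_1$ and $\R^n$. Hence neither node is detectable, and the trivial intersection condition fails. Nevertheless, these plants are easy to handle when the model is known.

\begin{theorem}[\emph{Existence of a model-based DUIO}]\label{thm.model}
If $a\cap b=\emptyset$, then $\Sigma_{ab}$ has a model-based DUIO with $K_1=K_2=\gamma I$ for some $\gamma>0$.
\end{theorem}

\section{Local Data-driven Solvability}\label{sec.data}

Under Assumption~\ref{ass.match}, set $\bar H_i:=B_i^p(C_iB_i^p)^\dagger$, with $\bar H_i=0$ if $r_i=0$, and
\[
A_i:=(I-\bar H_iC_i)A,\qquad \bar F_i:=(I-\bar H_iC_i)B_i^m .
\]
Every trajectory of the plant satisfies
\begin{equation}\label{eq.localmodel}
\dot x=A_ix+\bar F_iu_i+\bar H_i\dot y_i .
\end{equation}
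Part i) of the next lemma is essentially contained in \citet{wei}.

\begin{lemma}[\emph{Content of the local data}]\label{lem.data}\leavevmode
\begin{itemize}
\item[i)] Under Assumptions~\ref{ass.match} and~\ref{ass.data}, the data of node $i$ determine $C_i,\bar H_i,A_i$ and $\bar F_i$.
\item[ii)] The plants $\Sigma_{ab}$ admit data satisfying Assumption~\ref{ass.data} such that the data of node 1 depend only on $a$, and those of node 2 depend only on $b$.
\end{itemize}
\end{lemma}

By part i), the two data sets together identify $\Sigma_{ab}$. Moreover, if node 1 also measured $u$, it could identify the plant and estimate the state alone. The obstruction below is thus caused by the unknown input together with the locality of the design.

\subsection{A Lower Bound on the Number of Signals}

The following is the main result of the paper.

\begin{theorem}[\emph{Limit of local design}]\label{thm.main}
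Fix $n\ge3$ and $\nu,\rho,p_1,p_2$. There exists $N_0$ with the following property. If $\Omega\subset[1,2]$ has at least $N_0$ points, and $\mathcal F_n(\Omega)$ is solved by a local design with $\rho$ bits that produces linear observer networks of order $\nu$ with message dimensions $p_1,p_2$, then
\begin{equation}\label{eq.main}
\binom{p_1+p_2}{p_1}\ \ge\ \frac{n^2+n-1}{4n-2}\binom{2n}{n}.
\end{equation}
In particular, $p_1+p_2>\max\{2n,\ 2n-2+\log_2n\}$.
\end{theorem}

Together with Theorem~\ref{thm.model}, this gives a negative answer to the first question of Problem~\ref{prob} for every $n\ge3$. The proof uses only the data of Lemma~\ref{lem.data}~ii), and it uses convergence only along sinusoidal trajectories.

\begin{remark}[\emph{Rules with a tuning gain}]
Design procedures are usually stated as in \citet{wei}: each node computes its matrices from its data and a common gain $\gamma$, and convergence is guaranteed for all sufficiently large $\gamma$. On a finite family, with one data set for each plant, a single $\gamma$ serves all members. Hence, for $n\ge3$, no such procedure for the observer \eqref{eq.duio} covers all plants that have a model-based DUIO. This holds however the matrices depend on the data and on $\gamma$.
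\end{remark}

The characteristic polynomial of a two-node network is a sum of $\binom{p_1+p_2}{p_1}$ products, each with one factor from either node. It must be Hurwitz when $a$ and $b$ are disjoint. On a large subset of $\Omega$, it must also vanish at any common point of $a$ and $b$. Theorem~\ref{thm.main} therefore reduces to the following statement.

\begin{theorem}[\emph{Rank of an array of stable polynomials}]\label{thm.rank}
Fix $k,l\ge2$ and $D,d\ge1$, and let $\Omega\subset[1,2]$ be a finite set that is sufficiently large in terms of these numbers. To each $k$-set $a$ and each $l$-set $b$ in $\Omega$ assign vectors $f_a,g_b\in\R[s]^D$ of degree at most $d$. Suppose that $\chi_{ab}:=f_a^\top g_b$ satisfies:
\begin{itemize}
\item[i)] if $a\cap b=\emptyset$, then $\chi_{ab}(1)>0$ and $\chi_{ab}$ has no root with positive real part;
\item[ii)] if $\lambda\in a\cap b$, then $\chi_{ab}(\lambda)=0$.
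\end{itemize}
Then
\begin{equation}\label{eq.rank}
D\ \ge\ \binom{k+l}{k}\Big(1+\frac{kl}{k+l}\Big).
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq.rank} counts the ways in which $a$ and $b$ can interlace with at most one common point. The proof shows that each of them costs one dimension.

\subsection{A Local Design with Longer Messages}

We turn to the second question of Problem~\ref{prob}. Let $\mathcal V_i$ be the undetectable subspace of $(A_i,C_i)$, and set $\delta:=\dim\bigcap_i\mathcal V_i$. The idea is to let the nodes estimate, along with $x$, the state of a fictitious stable filter
\[
\dot\zeta=-\Lambda\zeta+Gx,\qquad \Lambda:=\diag(1,2,\dots,q),
\]
where $G\in\R^{q\times n}$ is common to all nodes. The filter responds differently to the zero dynamics of different nodes, and this separates their undetectable subspaces. The gains of \citet{caowang} can then be applied.

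Using Lemma~\ref{lem.data}~i), node $i$ computes from its data
\begin{gather*}
\tilde A_i=\begin{bmatrix}A_i&0\\G&-\Lambda\end{bmatrix},\qquad
\tilde C_i=[C_i\ \ 0],\\
\tilde H_i=[\bar H_i;0],\qquad \tilde F_i=[\bar F_i;0].
\end{gather*}
Let the columns of $N_i$ be an orthonormal basis of the undetectable subspace $\tilde{\mathcal V}_i$ of $(\tilde A_i,\tilde C_i)$. As a function of this pair, the node picks $M_i$ such that $E_i:=\tilde A_i-M_i\tilde C_i$ induces a Hurwitz map on $\R^{n+q}/\tilde{\mathcal V}_i$. It then runs
\begin{equation}\label{eq.padded}
\begin{aligned}
\dot z_i&=E_iz_i+\tilde F_iu_i+(M_i+E_i\tilde H_i)y_i\\
&\quad-\gamma N_iN_i^\top\textstyle\sum_j\ell_{ij}m_j,\\
m_i&=z_i+\tilde H_iy_i,\qquad \hat x_i=[I_n\ \ 0]\,m_i .
\end{aligned}
\end{equation}

\begin{theorem}[\emph{Construction of a local design}]\label{thm.upper}
Suppose that Assumptions~\ref{ass.graph}--\ref{ass.data} hold, and that \eqref{eq.zero} has no solution with ${\rm Re}(s)\ge0$ and $v\neq0$. Then $\delta\le n-1$. For every $q\ge\delta$ and every $G$ outside a proper algebraic subset of $\R^{q\times n}$, which depends on the plant, the network \eqref{eq.padded} succeeds for all sufficiently large $\gamma$.

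Consequently, on a fixed undirected connected graph, every finite family of plants of order $n$ having a model-based DUIO is solved by a local design with $\rho=0$ and $\nu=p_i=2n-1$.
\end{theorem}

For $\delta=0$ no filter is needed, and \eqref{eq.padded} is a data-driven form of the observer of \citet{caowang}. This case includes all plants covered by \citet{wei}.

\section{An Illustrative Example}\label{sec.example}

For $n=3$, the plant $\Sigma_{ab}$ has transfer function
\[
\frac{(s-a_1)(s-a_2)}{(s-b_1)(s-b_2)(s-b_3)} .
\]
Two zeros and three poles can interlace in $10$ ways without a cancellation, and in $12$ ways with exactly one. For large $\Omega$, Theorem~\ref{thm.rank} thus requires $22$ products in the characteristic polynomial. Two nodes that exchange their three-dimensional estimates supply only $\binom63=20$.

Now append two filter states, with both rows of $G$ equal to $[1\ 0\ 0]$. The subspaces $\tilde{\mathcal V}_1$ and $\tilde{\mathcal V}_2$ are spanned by the vectors
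\[
\Big[\,1\ \ \lambda\ \ \lambda^2\ \ \tfrac1{\lambda+1}\ \ \tfrac1{\lambda+2}\,\Big]^\top
\]
with $\lambda\in a$ and $\lambda\in b$, respectively. After multiplication by $(\lambda+1)(\lambda+2)$, the five entries form a basis of the polynomials of degree at most four. Five distinct values of $\lambda$ therefore give independent vectors, and $\tilde{\mathcal V}_1\cap\tilde{\mathcal V}_2=\{0\}$. So this single $G$, with $\gamma$ large enough, solves $\mathcal F_3(\Omega)$ for any finite $\Omega$. Table~\ref{tab} lists the bounds for small $n$.

\begin{table}[ht]
\centering
\caption{Bounds for $p_1=p_2=p$ and large $\Omega$.}\label{tab}
\begin{tabular}{lccc}
\toprule
State dimension $n$&3&4&5\\
\midrule
Products required by \eqref{eq.main}&22&95&406\\
Products available when $p=n$&20&70&252\\
Lower bound on $p$&4&5&6\\
Sufficient value of $p$&5&7&9\\
\bottomrule
\end{tabular}
\end{table}

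\section{Conclusions}\label{sec.con}

We studied how far the local data-driven design of \citet{wei} can be extended. For $n\ge3$, linear observer networks of bounded order that exchange $n$ signals in each direction cannot be designed locally for all plants that have a model-based DUIO. With $2n-1$ signals per node, every finite family of such plants can be handled. The exact number of signals lies between these bounds and remains open. Our threshold $N_0$ comes from Ramsey's theorem and is very large, so a small explicit family would be of interest. The lower bound does not cover $n=2$, observers whose order grows with the family, or nonlinear and time-varying observers.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proofs of Lemma~\ref{lem.nec} and Theorem~\ref{thm.model}}

\begin{proof}[Proof of Lemma~\ref{lem.nec}]
Conditions \eqref{eq.dec} and \eqref{eq.zero} give
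\[
E_iv=(I-H_iC_i)Av=s(I-H_iC_i)v=sv .
\]
Hence $[v;\dots;v]$ is an eigenvector of the matrix in \eqref{eq.err} with eigenvalue $s$, and so ${\rm Re}(s)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.model}]
For any $M_1\in\R^n$, conditions \eqref{eq.dec} hold with
\begin{gather*}
H_1=B,\quad E_1=(I-BC_1)A-M_1C_1,\\
L_1=M_1+E_1B,\quad E_2=A,\quad F_2=B,
\end{gather*}
and $H_2=L_2=0$. Put $\bar A:=A-\frac12BC_1A$. This matrix differs from $A$ only in its last row, so any eigenvector with eigenvalue $s$ is a multiple of $v(s)$. If $C_1v(s)=0$, then $s\in a$, and \eqref{eq.canon} gives $C_1Av(s)=-\pi_b(s)$. Therefore
\[
(sI-\bar A)v(s)=\tfrac12\pi_b(s)B\neq0 .
\]
So $(\bar A,C_1)$ is observable, and we can choose $M_1$ such that $\bar E:=\frac12(E_1+E_2)=\bar A-\frac12M_1C_1$ is Hurwitz.

Let $\Delta:=\frac12(E_1-E_2)$ and $e_\pm:=e_1\pm e_2$. With $K_1=K_2=\gamma I$, equation \eqref{eq.err} becomes
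\[
\dot e_+=\bar Ee_++\Delta e_-,\qquad
\dot e_-=\Delta e_++(\bar E-2\gamma I)e_- .
\]
Take $P\succ0$ with $P\bar E+\bar E^\top P=-I$. The derivative of $e_+^\top Pe_++e_-^\top Pe_-$ is at most
\[
-\|e_+\|^2+4\|P\Delta\|\,\|e_+\|\,\|e_-\|-4\gamma\, e_-^\top Pe_- ,
\]
which is negative definite for large $\gamma$.
\end{proof}

\section{Proof of Lemma~\ref{lem.data}}

\begin{proof}
i) Since $X_i$ has full row rank, $C_i=Y_iX_i^\dagger$. By Assumption~\ref{ass.data}, $W_i$ maps $\ker[U_i;X_i]$ onto $\R^{r_i}$, so $\dot X_i$ maps this kernel onto $\range(B_i^p)$. Since $C_iB_i^p$ has full column rank, $\bar H_i$ is unchanged when $B_i^p$ is replaced by another basis of its range. Thus the data determine $\bar H_i$. Finally,
\[
[\bar F_i\ \ A_i]=(I-\bar H_iC_i)\dot X_i\,[U_i;X_i]^\dagger .
\]

ii) Let $\xi(t)=t^n$. The signals $x=[\xi;\dot\xi;\dots;\xi^{(n-1)}]$, $u=\pi_b(\frac{d}{dt})\xi$ and $y_1=\pi_a(\frac d{dt})\xi$ form a trajectory of $\Sigma_{ab}$. The entries of $[u;x]$ are a basis of the polynomials in $t$ of degree at most $n$. Sampling at $n+1$ fixed distinct times therefore satisfies Assumption~\ref{ass.data} at both nodes. Node 1 records $x,\dot x,y_1,\dot y_1$, which do not depend on $b$. Node 2 records $x,\dot x,u$, which do not depend on $a$.
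\end{proof}

\section{Proof of Theorem~\ref{thm.main}}\label{app.main}

We first fix some conventions. A \emph{large subset} of a finite ordered set is a subset whose size tends to infinity with the size of the set, at a rate that depends only on the fixed parameters. The \emph{type} of a list of subsets is the relative order of their elements, including equalities. A property of such lists is \emph{homogeneous} if it depends only on the type.

By the theorem of \citet{ramsey}, for any coloring of the $m$-sets with a bounded number of colors, there is a large subset whose $m$-sets all have the same color. Hence any bounded number of properties, each involving boundedly many points, become homogeneous on a large subset. To verify a homogeneous property for a given type, we may use a representative that has any bounded number of unused points before, between and after its elements.

\begin{proof}
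Give the nodes the data of Lemma~\ref{lem.data}~ii).

\emph{Step 1: removing the offline communication.} Suppose that the first $m$ bits are the same for all plants built on the current set. The next bit is then a function of $a$ alone or of $b$ alone, so it is constant on a large subset. After at most $\rho$ such steps the whole exchange is constant. The matrices of node 1 now depend only on $a$, and those of node 2 only on $b$. This defines a network for every pair $(a,b)$, disjoint or not. By adding decoupled stable states, we may assume that both nodes have order exactly $\nu$.

\emph{Step 2: the characteristic polynomial.} Let
\[
\chi_{ab}(s):=\det\begin{bmatrix}sI-E_1&-K_{12}G_2\\-K_{21}G_1&sI-E_2\end{bmatrix}.
\]
For disjoint $a,b$ this polynomial is monic and Hurwitz, so condition i) of Theorem~\ref{thm.rank} holds. Put $d_i:=\det(sI-E_i)$ and $\Phi_i:=G_i(sI-E_i)^{-1}K_{ij}$, where $j\ne i$. Then $\chi_{ab}=d_1d_2\det(I-\Phi_1\Phi_2)$. Expanding in principal minors and using the Cauchy--Binet formula,
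\[
\chi_{ab}=\sum_{S,T}(-1)^{|S|}\big(d_1\det\Phi_1[S,T]\big)\big(d_2\det\Phi_2[T,S]\big).
\]
The sum is over $S\subseteq\{1,\dots,p_1\}$ and $T\subseteq\{1,\dots,p_2\}$ with $|S|=|T|$, and it has $D=\binom{p_1+p_2}{p_1}$ summands. By the Schur complement formula, each factor in parentheses is the determinant of $sI-E_i$ bordered by constant rows and columns. It is thus a polynomial of degree at most $\nu$. Hence $\chi_{ab}=f_a^\top g_b$ with $f_a,g_b\in\R[s]^D$ of degree at most $\nu$.

\emph{Step 3: common roots.} Let $\varphi_{ab}/\chi_{ab}$ and $\psi_{ab}/\chi_{ab}$ be the transfer functions of the network from $y_1$ and from $u$ to the first entry of $\hat x_1$. Define the polynomial
\[
R_{ab}:=\chi_{ab}-\varphi_{ab}\pi_a-\psi_{ab}\pi_b .
\]
For imaginary $s$, the signals $x=v(s)e^{st}$, $u=\pi_b(s)e^{st}$, $y_1=\pi_a(s)e^{st}$ form a complex trajectory of $\Sigma_{ab}$. If $a\cap b=\emptyset$, the first entry of the steady-state error at node 1 is $e^{st}R_{ab}(s)/\chi_{ab}(s)$. It must tend to zero, so $R_{ab}=0$ for disjoint pairs.

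By Cramer's rule, the coefficients of $R_{ab}$ are fixed polynomials in the matrix entries of the two nodes and in the coefficients of $\pi_a,\pi_b$. Collect in a vector $\theta_a$ all the monomials that occur in the variables of node 1 and of $\pi_a$, including the constant $1$. Its dimension $D_1$ depends only on $n,\nu,p_1,p_2$. For fixed $b$, the polynomial $R_{ab}$ is a linear function of $\theta_a$.

Split the current set into $D_1+1$ disjoint large parts, and add the vectors $\theta_a$, with $a$ contained in a part, one part at a time. Their span can grow at most $D_1$ times. So there is a part $\Omega'$ all of whose vectors $\theta_a$ are linear combinations of vectors $\theta_{a'}$ from earlier parts. Each such $a'$ is disjoint from every $b\subset\Omega'$. By linearity, $R_{ab}=0$ for all $a,b\subset\Omega'$. Evaluating at $\lambda\in a\cap b$ gives condition ii) of Theorem~\ref{thm.rank} on $\Omega'$.

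\emph{Step 4: counting.} Theorem~\ref{thm.rank}, with $k=n-1$ and $l=n$, gives
\[
D\ge\binom{2n-1}{n}\frac{n^2+n-1}{2n-1},
\]
which is \eqref{eq.main}. For $n\ge3$, the fraction in \eqref{eq.main} exceeds both $1$ and $n/4$. If $p_1+p_2\le2n$, then $D\le\binom{2n}n$, which is impossible. The largest binomial coefficient at most doubles from one row of Pascal's triangle to the next, so $D\le2^{p_1+p_2-2n}\binom{2n}n$. Hence $2^{p_1+p_2-2n}>n/4$.
\end{proof}

\section{Three Auxiliary Lemmas}\label{app.lemmas}

In this appendix and the next, the letters used for matrices in the main text are free for other purposes. We write $a<a'$ if every element of $a$ precedes every element of $a'$. A \emph{chain} is a sequence of $k$-sets $a^1<a^2<\cdots$. A \emph{scale} is a list $t_1,\dots,t_r$ of positive functions on $k$-sets such that
\begin{equation}\label{eq.scale}
\frac{t_{\alpha'}(a')}{t_\alpha(a')}\ge2\,\frac{t_{\alpha'}(a)}{t_\alpha(a)}
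\quad\text{if }\alpha<\alpha'\text{ and }a<a'.
\end{equation}

\begin{lemma}[\emph{Normal form}]\label{lem.scale}
Fix $k\ge1$ and $D_0$. Let $a\mapsto f_a$ map the $k$-sets into a real vector space of dimension $D_0$. On a large subset, $f_a=\sum_{\alpha=1}^rt_\alpha(a)u_\alpha$, where $r\le D_0$, the $u_\alpha$ are fixed vectors and $(t_\alpha)$ is a scale.
\end{lemma}

\begin{proof}
Make linear independence of the values of $f$ homogeneous on chains of length at most $D_0+1$. Let $r$ be the largest length of an independent chain. If $r=0$, then $f=0$ and we are done. Otherwise, the first $rk$ points carry a chain whose values span a space $V$ of dimension $r$, and $f_a\in V$ for all later $a$. Discard these points. Every chain of length $r$ now gives a basis of $V$. Make the sign of its determinant homogeneous, and orient $V$ so that this sign is positive. We identify $a$ with $f_a$ inside determinants.

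Fix $\alpha<r$. Consider a chain made of $\alpha-1$ sets, then four sets $w<x<y<z$, and then $r-\alpha-1$ sets. Write $[x,y]$ for the determinant of the $r-2$ outer sets with $x,y$ inserted in positions $\alpha,\alpha+1$, and put
\[
Q(w,x,y,z):=\frac{[w,y]\,[x,z]}{[w,x]\,[y,z]} .
\]
Make the inequality $Q\ge2$ homogeneous for every $\alpha$. We claim that it holds.

Suppose instead that $Q<2$ throughout. Keep the outer sets fixed, and insert $x_0<x_1<x_2<x_3<z$ between them. The bracket is a determinant on a plane, namely the quotient of $V$ by the span of the outer vectors. So there are numbers $h_0<h_1<h_2<h_3$ with $[x_i,x_j]=[x_i,z][x_j,z](h_j-h_i)$. From
\[
Q(x_1,x_2,x_3,z)=\frac{h_3-h_1}{h_2-h_1}<2
\]
we get $h_3-h_2<h_2-h_1$. But then
\[
Q(x_0,x_1,x_2,x_3)=\frac{h_2-h_0}{h_1-h_0}\cdot\frac{h_3-h_1}{h_3-h_2}>2,
\]
a contradiction.

Now take chains $L_1<\dots<L_r$ and $R_1<\dots<R_r$ at the two ends of the set, and keep only the points between them. Define
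\[
t_\alpha(a):=\det(L_1,\dots,L_{\alpha-1},a,R_{\alpha+1},\dots,R_r)>0 .
\]
This is a linear functional of $f_a$ that vanishes at $L_1,\dots,L_{\alpha-1}$ but not at $L_\alpha$. The $r$ functionals are therefore independent, and we let $(u_\alpha)$ be the dual basis. When $a$ is replaced by $a'>a$, the ratio $t_{\alpha+1}/t_\alpha$ is multiplied by $Q(L_\alpha,a,a',R_{\alpha+1})\ge2$. This proves \eqref{eq.scale}.
\end{proof}

A \emph{pair} $(a,b)$ consists of a $k$-set and an $l$-set. The type of a disjoint pair is called a \emph{chamber}. The type of a pair with exactly one common point $a_i=b_j$ is called a \emph{wall with label} $(i,j)$. Separating this point gives the two \emph{adjacent} chambers: $\sigma^-$, where $a_i<b_j$, and $\sigma^+$, where $a_i>b_j$.

Let $(t_\alpha)$ and $(\tau_\beta)$ be scales on $k$-sets and $l$-sets. Suppose that weights $w_{\alpha\beta}>0$ are given at some positions $(\alpha,\beta)$. We call the functions
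\[
T_{\alpha\beta}(a,b):=w_{\alpha\beta}\,t_\alpha(a)\,\tau_\beta(b)
\]
\emph{terms}. Two positions are \emph{opposed} if $(\alpha-\alpha')(\beta-\beta')<0$.

\begin{lemma}[\emph{Comparison of terms}]\label{lem.compare}
Fix $k,l\ge1$, $H>1$ and a bound on the lengths of the scales. On a large subset, all relations $T>T'$ and $T>HT'$ between terms are homogeneous. Moreover, any two terms $T,T'$ at different positions satisfy one of the following, possibly after exchanging their names:
\begin{itemize}
\item[a)] $T'>HT$ at every pair;
\item[b)] their positions are opposed, and there is $(i,j)$ such that $T'>HT$ whenever $a_i>b_j$, and $T>HT'$ whenever $a_i<b_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Make the stated relations homogeneous. Do the same for the comparisons between two values of any ratio $t_{\alpha'}/t_\alpha$ or $\tau_{\beta'}/\tau_\beta$. Let $T=T_{\alpha\beta}$, $T'=T_{\alpha'\beta'}$ and $F:=T'/T$. Suppose that a) fails for both orders of the names. Then $F\ge1/H$ on some type, and $F\le H$ on some type.

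Assume that the positions are not opposed, say $\alpha\le\alpha'$ and $\beta\le\beta'$. Place a pair of the first type at the left end of the set, and a pair of the second type at the right end. Applying \eqref{eq.scale} along long chains between them shows that $F$ grows by a factor greater than $H^2$. This is a contradiction.

So we may assume $\alpha<\alpha'$ and $\beta>\beta'$. Then $F=\varphi(a)/\psi(b)$, where $\varphi$ and $\psi$ at least double at each step of a chain. Start from a pair with $F\ge1/H$ in the middle of the set, and move $a$ far to the right and $b$ far to the left. This shows that $F>H$ when $b<a$. In the same way, $F\le H$ when $a<b$. We can pass from the chamber $a<b$ to the chamber $b<a$ by letting one element of $a$ overtake one element of $b$ at a time. Hence there is a wall, with some label $(i,j)$, such that $F\le H$ on $\sigma^-$ and $F>H$ on $\sigma^+$.

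We claim that
\begin{equation}\label{eq.mono}
\begin{aligned}
a_i<a'_i\ &\Rightarrow\ \varphi(a)<\varphi(a'),\\
b_j<b'_j\ &\Rightarrow\ \psi(b)<\psi(b').
\end{aligned}
\end{equation}
Call $a,a'$ close if $\max(a_m,a'_m)<\min(a_{m+1},a'_{m+1})$ for all $m<k$. If they are close and $a_i<a'_i$, we can choose $b$ with $(a,b)\in\sigma^-$ and $(a',b)\in\sigma^+$. Then $\varphi(a)\le H\psi(b)<\varphi(a')$. For a general type, subdivide the segment from $a$ to $a'$ in $\R^k$ into close steps. Then embed the finitely many real numbers involved into our set, preserving their order. The $i$th element increases at every step, so the first implication follows by homogeneity. For close $b,b'$ with $b_j<b_j'$, choose $a$ with $(a,b)\in\sigma^+$ and $(a,b')\in\sigma^-$. Then $H\psi(b)<\varphi(a)\le H\psi(b')$, and the second implication follows in the same way.

Let $a_i>b_j$. Choose $(a^\circ,b^\circ)\in\sigma^+$ lying entirely between $b_j$ and $a_i$. By \eqref{eq.mono}, $F(a,b)>F(a^\circ,b^\circ)>H$. Now let $a_i<b_j$. Between these two points choose a chain of $m$ sets, where $2^m\ge H^2$, followed by a pair $(a^\circ,b^\circ)\in\sigma^-$. By \eqref{eq.mono} and \eqref{eq.scale}, $F(a,b)<2^{-m}F(a^\circ,b^\circ)\le1/H$. This proves b).
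\end{proof}

If there is at least one term, it follows that on each chamber one term exceeds $H$ times every other term. We call it the \emph{dominant term} of the chamber. Two different dominant terms must be in case b), so they have different indices $\alpha$. Hence \emph{the number of dominant terms is at most the length of the scale $(t_\alpha)$}.

The last lemma says that ranks add up over mutually opposed sets of positions, up to small errors. Inequalities between matrices are meant entrywise.

\begin{lemma}[\emph{Splitting}]\label{lem.split}
Let $E^0\le E^1\le\dots\le E^{K^2}$ be positive $r\times r'$ matrices, where $rr'\le K$, such that
\begin{equation}\label{eq.monge}
E^m_{\alpha\beta}\,E^m_{\alpha'\beta'}\le E^{m+1}_{\alpha\beta'}\,E^{m+1}_{\alpha'\beta}
\quad\text{if }\alpha<\alpha',\ \beta<\beta'.
\end{equation}
Suppose that some positions are grouped into classes, and that positions from different classes are always opposed. Let $c$ be a real $r\times r'$ matrix with $|c|\le\varepsilon E^0$ outside the classes. For a class $\mathcal T$, let $c^{\mathcal T}$ agree with $c$ on $\mathcal T$ and vanish elsewhere. Then there are matrices $X^{\mathcal T}$ such that
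\begin{gather*}
\textstyle\sum_{\mathcal T}\rank X^{\mathcal T}\le\rank c,\\
|X^{\mathcal T}-c^{\mathcal T}|\le(1+\sqrt K)^K\,\varepsilon\,E^{K^2}.
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Blocks.} Write $(\alpha,\beta)\prec(\alpha',\beta')$ if $\alpha<\alpha'$ and $\beta>\beta'$. Join two classified positions if they are not opposed. Each connected component lies within one class. Since $\prec$ is transitive, a position opposed to two joined positions lies on the same side of both. The components are therefore totally ordered by $\prec$. Accordingly, we can cut the rows into consecutive intervals in increasing order, and the columns into consecutive intervals in decreasing order, so that the $m$th component lies in the block formed by the two $m$th intervals. There are fewer than $K$ cuts.

Each cut divides both the rows and the columns into low and high indices. Call a position \emph{allowed} if exactly one of its two indices is low, and \emph{forbidden} otherwise. All classified positions are allowed.

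\emph{Weights for one cut.} We claim that, for $m\le K^2-K$, there are $x_\alpha,y_\beta>0$ with
\begin{equation}\label{eq.weights}
\begin{aligned}
x_\alpha y_\beta&\ge E^m_{\alpha\beta}&&\text{at forbidden positions},\\
x_\alpha y_\beta&\le E^{m+K}_{\alpha\beta}&&\text{at allowed positions}.
\end{aligned}
\end{equation}
In the variables $\log x_\alpha$ and $-\log y_\beta$, this is a system of difference constraints. Such a system is feasible if its constraint graph has no negative simple cycle. A simple cycle consists of two perfect matchings of the same rows and columns: a matching $\pi$ of allowed positions and a matching $\pi'$ of forbidden ones. We must show that
\begin{equation}\label{eq.cycle}
\textstyle\prod_{\pi'}E^m_{\alpha\beta}\le\prod_{\pi}E^{m+K}_{\alpha\beta}.
\end{equation}

The existence of both matchings forces the cycle to have the same number $h$ of low rows, high rows, low columns and high columns. View $\pi,\pi'$ as permutations of $\{1,\dots,2h\}$. Then $\pi$ exchanges the two halves and $\pi'$ preserves them. Let $n_\pi(i,j):=\#\{\alpha\le i:\pi(\alpha)\le j\}$. If $i,j\le h$ or $i,j\ge h$, then $n_\pi(i,j)=\max(0,i+j-2h)$, which is the least value possible for a permutation. In the other cases $n_{\pi'}(i,j)=\min(i,j)$, which is the greatest value possible. So $n_{\pi'}\ge n_\pi$ everywhere.

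By the rank criterion for the Bruhat order \citep[Theorem~2.1.5]{bjorner}, this inequality means that $\pi$ is obtained from $\pi'$ by a sequence of exchanges of the following kind. Each replaces two positions $(\alpha,\beta),(\alpha',\beta')$, with $\alpha<\alpha'$ and $\beta<\beta'$, by $(\alpha,\beta'),(\alpha',\beta)$. Every exchange increases the number of inversions, so there are at most $\binom{2h}2\le K$ of them. Applying \eqref{eq.monge} and monotonicity at each exchange gives \eqref{eq.cycle}.

\emph{Processing the cuts.} Put $c^\circ:=\sum_{\mathcal T}c^{\mathcal T}$ and $\varepsilon_m:=(1+\sqrt K)^m\varepsilon$. After $m$ cuts we maintain a matrix $X$ that vanishes at the positions forbidden by these cuts and satisfies
\[
\rank X\le\rank c,\qquad |X-c^\circ|\le\varepsilon_mE^{mK}.
\]
Initially $X=c$. For the next cut, take weights \eqref{eq.weights} with $mK$ in place of $m$, and divide $X_{\alpha\beta}$ by $x_\alpha y_\beta$. The forbidden entries now have modulus at most $\varepsilon_m$. Setting them to zero changes the matrix by at most $\sqrt K\varepsilon_m$ in spectral norm. By Weyl's inequality, at most $\rank c$ singular values of the result exceed $\sqrt K\varepsilon_m$.

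The result is a direct sum of the blocks defined by the first $m+1$ cuts. In the singular value decomposition of each block, set to zero the singular values that do not exceed $\sqrt K\varepsilon_m$. Then undo the scaling. The rank is now at most $\rank c$. The truncation affects only allowed entries, each by at most $\sqrt K\varepsilon_mx_\alpha y_\beta\le\sqrt K\varepsilon_mE^{(m+1)K}_{\alpha\beta}$. This gives the required matrix for $m+1$.

After the last cut, let $X^{\mathcal T}$ consist of the blocks of $X$ that contain the components of $\mathcal T$.
\end{proof}

\section{Proof of Theorem~\ref{thm.rank}}\label{app.rank}

\begin{proof}
Put $K:=D^2(d+1)^2$ and $\kappa:=4^{-d}$. Let $H$ be sufficiently large in terms of $k,l,D,d$; it is fixed before any subset is chosen. By Lemma~\ref{lem.scale}, on a large subset we have $f_a=\sum_\alpha t_\alpha(a)u_\alpha$ and $g_b=\sum_\beta\tau_\beta(b)v_\beta$, with polynomial vectors $u_\alpha,v_\beta$. Thus
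\[
\chi_{ab}(s)=\sum_{\alpha,\beta}c_{\alpha\beta}(s)\,t_\alpha(a)\,\tau_\beta(b),\qquad c_{\alpha\beta}:=u_\alpha^\top v_\beta .
\]
The matrix $c(s)$ has at most $K$ entries, and $\rank c(s)\le D$ for every $s$. At the positions where $c_{\alpha\beta}\ne0$, define terms with the weights $w_{\alpha\beta}:=\max_{[1,2]}|c_{\alpha\beta}|$. Apply Lemma~\ref{lem.compare}. Let $P_\sigma$ be the dominant term of the chamber $\sigma$, with coefficient $c_\sigma$ and weight $w_\sigma$, and put
\[
\mu(a,b):=\max_\sigma P_\sigma(a,b).
\]

\emph{Step 1: dominant coefficients are positive.} Let $(a,b)\in\sigma$. If ${\rm Re}(z)\le0$, then $|s-z|$ increases on $[1,2]$ by a factor of at most $2$. Condition i) therefore gives $\min\chi_{ab}\ge\kappa\max\chi_{ab}>0$ on $[1,2]$. On this interval, $\chi_{ab}$ differs from its dominant summand by at most $(K/H)P_\sigma$. In particular $\max\chi_{ab}\ge(1-K/H)P_\sigma$. For $H\ge4K/\kappa$ we conclude that
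\begin{equation}\label{eq.pos}
\tfrac\kappa2\,w_\sigma\le c_\sigma(s)\le w_\sigma,\qquad s\in[1,2].
\end{equation}

\emph{Step 2: different chambers have different dominant terms.} Suppose that $P_\sigma=P_{\sigma'}=P$ with $\sigma\ne\sigma'$. There are elements $a_i,b_j$ that are consecutive in $\sigma$ and occur in the opposite order in $\sigma'$. Since $P$ dominates on both chambers, none of its comparisons with other terms is in case b) of Lemma~\ref{lem.compare} with this $(i,j)$. Merge $a_i$ and $b_j$ in $\sigma$. On the resulting wall, $P$ still exceeds $H$ times every other term. By \eqref{eq.pos}, a pair on this wall has $\chi_{ab}\ge(\kappa/2-K/H)P>0$ on $[1,2]$. This contradicts condition ii).

\emph{Step 3: classes of terms.} Take a wall with label $(i,j)$ and adjacent chambers $\sigma^\pm$. Suppose that a term $T\ne P_{\sigma^\pm}$ satisfies $T\ge\mu/H$ on this wall; this property is homogeneous. The inequality $P_{\sigma^-}>HT$ holds on $\sigma^-$ and fails on the wall. By Lemma~\ref{lem.compare}, it therefore holds whenever $a_i<b_j$. Likewise, $P_{\sigma^+}>HT$ whenever $a_i>b_j$. Hence
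\begin{equation}\label{eq.active}
T<\mu/H\quad\text{whenever }a_i\ne b_j .
\end{equation}
Let $\mathcal T_{ij}$ be the set of all such terms, over all walls with label $(i,j)$. By \eqref{eq.active}, these sets are pairwise disjoint and contain no dominant term. In particular,
\begin{equation}\label{eq.far}
P_\sigma<\mu/H\quad\text{on walls not adjacent to }\sigma .
\end{equation}

Take as classes the sets $\mathcal T_{ij}$ and the $\binom{k+l}k$ singletons $\{P_\sigma\}$. A term in no class is smaller than $\mu/H$ on all chambers and walls.

Let $T,T'$ belong to different classes. There is a pair at which $T\ge\mu/H$ and $T'\le\mu$. Indeed, if $T$ is dominant we use its chamber, and otherwise we use a wall on which $T\ge\mu/H$, together with \eqref{eq.active} for $T'$ if $T'$ is not dominant. So $T'>HT$ fails somewhere, and by symmetry so does $T>HT'$. By Lemma~\ref{lem.compare}, the positions of $T$ and $T'$ are opposed.

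\emph{Step 4: splitting the rank among the classes.} For a pair $\mathbf p=(a,b)$ and any position, let
\[
e_{\alpha\beta}(\mathbf p):=\frac{\mu(a,b)}{t_\alpha(a)\tau_\beta(b)} .
\]
Pass to a large subset $S_0$ on which all relations $e_{\alpha\beta}(\tilde{\mathbf p})\le e_{\alpha\beta}(\mathbf p)$ are homogeneous. Obtain $S_{m+1}$ from $S_m$ by deleting its first and last $k+l$ points. Let $E^m_{\alpha\beta}$ be the minimum of $e_{\alpha\beta}$ over the pairs in $S_m$ with at most one common point. Clearly $E^m\le E^{m+1}$.

To prove \eqref{eq.monge}, let $\mathbf p$ and $\mathbf p'=(a',b')$ attain $E^{m+1}_{\alpha\beta'}$ and $E^{m+1}_{\alpha'\beta}$. By homogeneity, at one of the two ends of $S_m\setminus S_{m+1}$ there is a pair $\tilde{\mathbf p}=(\tilde a,\tilde b)$, of the same type as $\mathbf p$, with $e_{\alpha\beta'}(\tilde{\mathbf p})\le e_{\alpha\beta'}(\mathbf p)$. If it is at the right end, then $a'<\tilde a$, and \eqref{eq.scale} for $t$ gives
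\[
e_{\alpha\beta}(\mathbf p')\,e_{\alpha'\beta'}(\tilde{\mathbf p})\le e_{\alpha'\beta}(\mathbf p')\,e_{\alpha\beta'}(\tilde{\mathbf p}).
\]
If it is at the left end, then $\tilde b<b'$, and \eqref{eq.scale} for $\tau$ gives
\[
e_{\alpha\beta}(\tilde{\mathbf p})\,e_{\alpha'\beta'}(\mathbf p')\le e_{\alpha\beta'}(\tilde{\mathbf p})\,e_{\alpha'\beta}(\mathbf p').
\]
In both cases \eqref{eq.monge} follows.

Let $S:=S_{K^2}$, and let $\lambda$ be a median point of $S$. By Step 3, $|c(\lambda)|\le E^0/H$ outside the classes. Apply Lemma~\ref{lem.split} to $c=c(\lambda)$ with $\varepsilon=1/H$. For a matrix $X$, write $X(a,b):=\sum X_{\alpha\beta}t_\alpha(a)\tau_\beta(b)$. On all chambers and walls in $S$ we obtain
\begin{equation}\label{eq.approx}
|X^{\mathcal T}(a,b)-c^{\mathcal T}(a,b)|\le\frac{K(1+\sqrt K)^K}{H}\,\mu(a,b).
\end{equation}
If $\mathcal T=\{P_\sigma\}$, then $c^{\mathcal T}(a,b)\ge\kappa\mu/2$ on $\sigma$, so $X^{\mathcal T}\ne0$ for large $H$. Writing $X^{ij}$ for the matrix of the class $\mathcal T_{ij}$, we get
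\begin{equation}\label{eq.sum}
\binom{k+l}k+\sum_{i,j}\rank X^{ij}\le D .
\end{equation}

Now take a pair in $S$ whose only common point is $a_i=b_j=\lambda$, and expand the identity $\chi_{ab}(\lambda)=0$. By \eqref{eq.pos}, the dominant terms contribute between $\kappa\mu/2$ and $K\mu$ in total. The terms that are neither dominant nor in $\mathcal T_{ij}$ contribute at most $K\mu/H$ in modulus. Together with \eqref{eq.approx}, this gives, for large $H$,
\begin{equation}\label{eq.cancel}
\tfrac\kappa4\,\mu(a,b)\le|X^{ij}(a,b)|\le2K\mu(a,b).
\end{equation}

\emph{Step 5: $\rank X^{ij}$ is at least the number of walls with label $(i,j)$.} Choose points
\[
\lambda_1^-<\dots<\lambda_N^-<\lambda<\lambda_1^+<\dots<\lambda_N^+
\]
of $S$, with $N$ large. Given a $(k-1)$-set $a'\subset\{1,\dots,N\}$, map its first $i-1$ elements by $m\mapsto\lambda_m^-$ and the others by $m\mapsto\lambda_m^+$, and adjoin $\lambda$. This gives a $k$-set $a$ with $a_i=\lambda$. In the same way, an $(l-1)$-set $b'$ gives $b$ with $b_j=\lambda$. We regard functions of $(a,b)$ as functions of $(a',b')$. Deleting the common point turns each wall $\omega$ with label $(i,j)$ into a chamber $\omega'$ for the sizes $(k-1,l-1)$. If $(a',b')\in\omega'$, then $(a,b)\in\omega$.

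Let $R:=\rank X^{ij}\le D$. The function $X^{ij}(a,b)$ is an inner product of two vectors in $\R^R$, one depending on $a'$ and the other on $b'$. Apply Lemma~\ref{lem.scale} to both. Then apply Lemma~\ref{lem.compare}, with the moduli of the nonzero coefficients as weights and with threshold $2K$. On a large subset of $\{1,\dots,N\}$, each $\omega'$ has a dominant term $V_\omega$, and $\frac12V_\omega\le|X^{ij}|\le\frac32V_\omega$ on $\omega'$. There are at most $R$ different terms $V_\omega$. By \eqref{eq.cancel}, with $\Gamma:=\max(4K,6/\kappa)$,
\begin{equation}\label{eq.gamma}
\Gamma^{-1}\le\mu/V_\omega\le\Gamma\quad\text{on }\omega' .
\end{equation}

It remains to show that $V_\omega\ne V_{\tilde\omega}$ for different walls $\omega,\tilde\omega$ with label $(i,j)$. By \eqref{eq.far} and homogeneity, $\mu=P_\sigma$ throughout $\omega$ for one of its adjacent chambers $\sigma$. A chamber is adjacent to at most one wall with a given label, so $P_\sigma<\mu/H$ on $\tilde\omega$. Suppose that $V_\omega=V_{\tilde\omega}$, and put $F:=P_\sigma/V_\omega$. By \eqref{eq.gamma},
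\begin{equation}\label{eq.F}
\Gamma^{-1}\le F\le\Gamma\ \text{ on }\omega',\qquad F<\Gamma/H\ \text{ on }\tilde\omega' .
\end{equation}

On the real line, take a pair $(\mathsf a,\mathsf b)$ of type $\tilde\omega'$. Take also one pair of type $\omega'$ with first component $\mathsf a$, and another with second component $\mathsf b$. The pairs of type $\omega'$ form an open convex subset of $\R^{k+l-2}$. Subdivide the segment between the last two pairs finely. This gives pairs $(a^h,b^h)$, $0\le h\le m$, with $a^0=\mathsf a$ and $b^m=\mathsf b$, such that all $(a^h,b^h)$ and $(a^{h+1},b^h)$ have type $\omega'$. There are finitely many types, so $m$ can be bounded in terms of $k,l$. Embed this configuration in our large subset, preserving the order. Since $F$ is the product of a function of $a'$ and a function of $b'$,
\[
F(a^0,b^m)=\frac{\prod_{h=0}^{m}F(a^h,b^h)}{\prod_{h=0}^{m-1}F(a^{h+1},b^h)}\ge\Gamma^{-2m-1}.
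\]
For $H>\Gamma^{2m+2}$ this contradicts \eqref{eq.F}, and Step 5 is proved.

The total number of walls is
\[
\frac{(k+l-1)!}{(k-1)!\,(l-1)!}=\binom{k+l}{k}\frac{kl}{k+l}.
\]
Inequality \eqref{eq.rank} now follows from \eqref{eq.sum} and Step 5.
\end{proof}

\section{Proof of Theorem~\ref{thm.upper}}

\begin{proof}
\emph{Step 1: a dimension bound.} Let $\mathcal W_0:=\bigcap_i\mathcal V_i$. Let $\mathcal W_h$ be the set of $z\in\mathcal W_0$ such that $A_i^jz$ does not depend on $i$ for any $j\le h$. These common values lie in $\mathcal W_0$, because $\mathcal V_i$ is $A_i$-invariant.

Suppose that $\mathcal W_h=\mathcal W_{h+1}\neq\{0\}$. Then all $A_i$ agree on $\mathcal W_h$ and leave it invariant. So they have a common eigenvector $v$, with eigenvalue $s$, such that ${\rm Re}(s)\ge0$ and $C_iv=0$ for all $i$. It follows that
\[
(sI-A)v=-\bar H_iC_iAv\in\range(B_i^p)
\]
for all $i$, contrary to the hypothesis. Therefore
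\begin{equation}\label{eq.dim}
\dim\mathcal W_h\le\delta-h,\qquad 0\le h\le\delta .
\end{equation}
If $\delta=n$, then all $C_i=0$, so all $A_i=A$ and $\mathcal W_1=\mathcal W_0$. Hence $\delta\le n-1$.

\emph{Step 2: separating the subspaces.} Let $Z_i$ be the restriction of $A_i$ to $\mathcal V_i$, and let $g_m^\top$ be the $m$th row of $G$. For $v\in\mathcal V_i$, let $S_iv\in\R^q$ have the entries $g_m^\top(Z_i+mI)^{-1}v$. Then $S_iZ_iv=Gv-\Lambda S_iv$. Since $-\Lambda$ is Hurwitz, it follows that
\[
\tilde{\mathcal V}_i=\{[v;S_iv]:\ v\in\mathcal V_i\}.
\]
Define $R_{mi}:\mathcal W_0\to\R^n$ by
\[
R_{mi}:=(Z_i+mI)^{-1}-(Z_1+mI)^{-1}.
\]
Then $\bigcap_i\tilde{\mathcal V}_i=\{0\}$ if the functionals $g_m^\top R_{mi}$ span the dual of $\mathcal W_0$.

For $m\le\delta$, let $\Psi_m$ be the set of coordinate functionals of the maps $R_{mi}$, $i\in\mathcal M$. Let $J\subseteq\{1,\dots,\delta\}$, and let $v$ lie in the common kernel of $\bigcup_{m\in J}\Psi_m$. Put $\varpi(s):=\prod_{m\in J}(s+m)$. For $j\le|J|$, the function $s^j/\varpi(s)$ is a linear combination of $1$ and the fractions $1/(s+m)$, $m\in J$. Hence $Z_i^j\varpi(Z_i)^{-1}v$ does not depend on $i$. So $v\mapsto\varpi(Z_1)^{-1}v$ maps the common kernel injectively into $\mathcal W_{|J|}$. By \eqref{eq.dim}, the set $\bigcup_{m\in J}\Psi_m$ has rank at least $|J|$.

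The theorem of \citet{rado} states that, under this rank condition for all $J$, one can pick one element from each $\Psi_m$ so that the chosen elements are linearly independent. Taking each $g_m$, $m\le\delta$, to be the corresponding coordinate vector, we obtain one $G$ for which the functionals span. Some $\delta\times\delta$ minor of their matrix is therefore a nonzero polynomial in $G$. Outside its zero set, $\bigcap_i\tilde{\mathcal V}_i=\{0\}$.

\emph{Step 3: convergence.} This step follows \citet{caowang}. Let $\zeta$ be any solution of the filter equation, and put $e_i:=[x;\zeta]-m_i$. By \eqref{eq.localmodel} and \eqref{eq.padded}, the errors satisfy \eqref{eq.err} with $K_i=\gamma N_iN_i^\top$. The matrix in \eqref{eq.err} is also the state matrix of the network. It leaves $\bigoplus_i\tilde{\mathcal V}_i$ invariant, and it is Hurwitz on the quotient by the choice of the $M_i$. With $N:=\diag(N_i)$, its restriction to this subspace is
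\[
\diag(N_i^\top E_iN_i)-\gamma N^\top(\mathcal L\otimes I)N .
\]
The graph is connected and $\bigcap_i\tilde{\mathcal V}_i=\{0\}$, so $N^\top(\mathcal L\otimes I)N\succ0$. The restriction is thus Hurwitz for all large $\gamma$.

Finally, consider a finite family of plants having a model-based DUIO. By Lemma~\ref{lem.nec}, each member satisfies the hypothesis on \eqref{eq.zero}. Take $q=n-1$, take $G$ outside the finitely many exceptional sets, and take $\gamma$ above the finitely many thresholds. By Lemma~\ref{lem.data}~i), all remaining matrices of node $i$ are functions of its own data.
\end{proof}

\end{document}
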